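# Approximating Multiperiod Stochastic Programs with Known Mean and Covariance via Deflection along Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Sim, Sun and Zhang proved that, under semi-complete recourse, the deflected linear decision rule is never worse than the linear one. We show that it can still be arbitrarily far from optimal, and we give a rule with a guarantee against all policies. Our model is a linear program with $T$ periods, semi-complete fixed recourse, $m$ hard constraints, a bounded first stage and no chance constraints. Its right-hand side depends affinely on $N$ uncertainties with known mean and covariance. In deterministic polynomial time we find a feasible policy whose worst-case expected cost is at most $\delta$ above the optimal worst-case cost for uncertainties scaled by

$$\alpha=O\Big(N^{1/4}(\log m)^{3/4}\sqrt{\log (2T)\cdot\min\{T,\log(Nm\Gamma/\delta)\}}\Big).$$

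Here $\Gamma$ bounds the cost of absorbing a unit shock, and the benchmark uses no information on the support. Under the planted clique conjecture, the exponent $1/4$ cannot be lowered.

## 1 Introduction

A multiperiod stochastic program asks for decisions that are functions of everything observed so far. A standard way to make it tractable is to fix the form of these functions, and Ben-Tal et al. [2] took them to be affine. Chen, Sim, Sun and Zhang [10] observed that affine rules cope badly with hard constraints. They repaired each violated constraint by a move in a fixed direction, and bounded the cost of the repair from the mean, covariance and support. Their main result [10, Theorem 4] compares the resulting conic model with the linear one: under semi-complete recourse, $Z_{DLDR^*}\le Z_{LDR^*}$.

Later work enlarged the class of rules. Goh and Sim [13] deflect at both ends of a two-sided bound. Georghiou, Wiesemann and Kuhn [12] and Bertsimas, Sim and Zhang [6] use rules that are affine in a lifted space. These results compare one class with another, or estimate the gap instance by instance. They do not bound in advance the distance to the best policy. Exact solution is NP-hard even with two stages (Bertsimas et al. [4]).

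Approximation factors are known for robust problems with covering constraints, nonnegative costs and nonnegative uncertainty. There affine policies can lose a factor of order $\sqrt N$ (Bertsimas and Goyal [5]). On the nonnegative part of a Euclidean ball, piecewise affine policies lose only $O(N^{1/4})$; see Ben-Tal, El Housni and Goyal [1] for two stages and Thomä, Walther and Schiffer [18] for several. These are the closest results to ours. They replace the uncertainty by a componentwise larger point, which is not possible with general equality constraints and data of both signs. We know of no earlier approximation factor for the model of [10].

In this paper we obtain the fourth-root factor of the abstract for that model, without its chance constraints. The benchmark is the best nonanticipative policy against all distributions with the given mean and covariance. Independence is not assumed, and the horizon enters the factor only logarithmically apart from the term $\min\{T,\log(Nm\Gamma/\delta)\}$.

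The rule splits the uncertainty into two parts. One part is nearly orthogonal to every row of a linear rule, and that rule absorbs it. The other is a short combination of scenarios built from the same rows, and it is absorbed by recourse solutions computed in advance. Thus we deflect along scenarios instead of fixed directions. For one period, the splitting is the lasso decomposition of Tibshirani [19], and combining precomputed recourse solutions goes back at least to Birge and Wets [7]. The main new point is that the splitting can be done without seeing the future.

Section 2 sets up the model. Section 3 constructs the rule, and Section 4 bounds its cost. Section 5 proves the main theorem and shows that its exponent is conditionally optimal. Section 6 concludes.

**Notations** Random variables carry a tilde, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. We write $x^{\pm}=\max\{\pm x,0\}$ and $e_r$ for the $r$th unit vector. For a set $J$ of periods, $z_J$ is $z$ with the coordinates of all other periods set to zero. By "poly" we mean a polynomial in the encoding length of the input.

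## 2 A Multiperiod Model with Known Mean and Covariance

The coordinates of $z\in\mathbb R^N$ are revealed in order over $T$ periods, at least one in each. The recourse variable $w_i$ is chosen in period $t(i)$. A *policy* is a Borel function $w(\cdot)$ in which each $w_i$ depends only on the coordinates of periods $1,\dots,t(i)$. Let $\mathbb F$ be the set of distributions with mean zero and covariance $\Sigma\succ0$. For $\lambda\ge0$ define

$$
\begin{aligned}
Z(\lambda)=\inf\quad& c'x+\sup_{\mathbb F}\mathrm E\big(f'w(\lambda\tilde z)\big)\\
\text{s.t.}\quad& Ww(z)=h^0(x)+H(x)z &&\forall z\in\mathbb R^N\\
& w_i(z)\ge0&&\forall z\in\mathbb R^N,\ i\in I\\
& x\in X,\quad w(\cdot)\text{ a policy.}
\end{aligned}\tag{1}
$$

Here $h^0$ and $H$ are affine in $x$, $X$ is a polytope, all data are rational, and $m=|I|\ge2$. The equalities of all periods are stacked in $W$. The problem to be solved is $Z(1)$, and the two-stage case is $T=1$. A rational lower triangular change of variables preserves the order of information, so we may assume that the eigenvalues of $\Sigma$ lie in $[1,4]$.

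**Definition 1** ([10]) *Model (1) has semi-complete recourse if for every $i\in I$ there is a vector $p^i$ with $Wp^i=0$, $p^i_i=1$, $p^i_j\ge0$ for $j\in I$, and $p^i_j=0$ when $t(j)<t(i)$.*

We assume throughout that (1) is feasible and has semi-complete recourse, and that the nominal cost

$$Q(x)=\min\{f'w: Ww=h^0(x),\ w_I\ge0\}$$

is never $-\infty$. Thus $Z(0)=\min_{x\in X}\{c'x+Q(x)\}$.

If $x$ has a feasible policy, then $w(0)$ solves $Ww=h^0(x)$. Also, $g=w(e_r)-w(0)$ solves $Wg=H(x)e_r$ and vanishes on the variables chosen before coordinate $r$ is revealed. Solvability of these equations is a linear condition on $x$, which we add to the description of $X$. The deflected vectors $g^{r\pm}=\pm g+\sum_{i\in I}(\pm g_i)^-p^i$ solve $Wg^{r\pm}=\pm H(x)e_r$, vanish on the same variables, and are nonnegative on $I$.

Let $\Gamma\ge1$ be an integer such that, for every $x\in X$ and every $r$, vectors with these three properties exist with $f'g^{r\pm}\le\Gamma$. We regard $\Gamma$ as part of the input. Since $X$ is bounded, a valid $\Gamma\le2^{\rm poly}$ can always be computed. Put

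$$g(z)=\sum_r\big(z_r^+g^{r+}+z_r^-g^{r-}\big).$$

Adding $g(z)$ to an optimal nominal solution gives a feasible policy, and adding $g(-z)$ to a feasible $w(z)$ gives a nominal solution. Hence, for each $x\in X$,

$$
\begin{aligned}
&f'w(z)\le Q(x)+\Gamma\|z\|_1&&\text{for some feasible policy,}\\
&f'w(z)\ge Q(x)-\Gamma\|z\|_1&&\text{for every feasible policy.}
\end{aligned}\tag{2}
$$

Let $\mathcal K$ be the set of all $\theta=(x,q_0,q,M)$ with $x\in X$ and $M\succeq0$ for which some feasible policy satisfies $f'w(z)\le q_0+q'z+z'Mz$ for all $z$. This set is convex. Define

$$\varphi_\lambda(\theta)=c'x+q_0+\lambda^2\operatorname{tr}(\Sigma M).$$

The next fact is the moment duality of Isii [15].

**Proposition 1** *For $\lambda>0$, $Z(\lambda)=\inf_{\theta\in\mathcal K}\varphi_\lambda(\theta)$.*

**Proof :** Taking expectations gives "$\le$". Conversely, fix a feasible policy of finite worst-case cost. The supremum of $\mathrm E(f'w)$ over finitely supported distributions with given first and second moments is a concave function of these moments. It is finite at the interior point $(0,\lambda^2\Sigma)$, so it has a supergradient there. Applied to point masses, the supergradient inequality gives a quadratic majorant of $f'w$ whose expectation is at most the worst-case cost. By (2), its quadratic part is positive semidefinite. ■

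**Example 1: Deflected linear rules have no guarantee**

Let $N=T=1$, $\Sigma=1$ and $\gamma\ge1$, with no first stage and no known support. The recourse problem is

$$\min\{w_1+w_2+w_3:\ w_1-w_2=z,\ \ \gamma(w_1+w_2)-w_3+w_4=\gamma^3,\ \ w\ge0\}.$$

Its value is $|z|+(\gamma|z|-\gamma^3)^+\le|z|+z^2/(4\gamma)$. Therefore $Z(\lambda)\le\lambda+\lambda^2/(4\gamma)$.

In the model of [10], deflecting $w_1,\dots,w_4$ costs $2+2\gamma$, $2+2\gamma$, $1$ and $1$ per unit. The expected negative part of $r^0+r^1\tilde z$ is bounded by $\frac12(\sqrt{(r^0)^2+(r^1)^2}-r^0)$. The linear rules for $w_1$ and $w_2$ have a common constant term $a$ and slopes that differ by one. The terms for $w_3$ and $w_4$ contribute a nonnegative amount. By the triangle and Cauchy–Schwarz inequalities,

$$Z_{DLDR^*}\ge\min_a\big\{(1+\gamma)\sqrt{4a^2+1}-2a\gamma\big\}\ge\sqrt{2\gamma+1}.$$

Quadratic rules, and hence rules that are affine in $z$ and a lifted variable $u\ge z^2$, also fail. If $w_1+w_2=a+bz+dz^2\ge|z|$, then $4ad\ge1$. The nonnegative quadratic $w_3$ has leading coefficient at least $\gamma d$, so the expected cost is at least $a+(1+\gamma)d\ge\sqrt{1+\gamma}$. For large $\gamma$, both values exceed $Z(\lambda)$ for any fixed $\lambda$.

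## 3 Recourse Approximation via Deflection along Scenarios

We turn the cost bound into a constraint. Append variables $s$ and $e$ of period $T$, and put $v=(w,s,e)$ and $\hat I=I\cup\{s,e\}$. We write the system

$$Ww=h^0(x)+H(x)z,\qquad f'w+s-e=q_0+q'z$$

as $Av=\hat h^0+\hat Hz$. Both $\hat h^0$ and $\hat H$ are affine in $\theta$. A solution with $v_{\hat I}\ge0$ satisfies $f'w\le q_0+q'z+v_e$. Set

$$L=\lceil\log_2(4m+8)\rceil,\qquad D=1+\lceil\log_2T\rceil .$$

### 3.1 Linear decision rules

A policy that is feasible at the corners of a cube yields a linear rule with short rows. The proof combines a stopping time with the level-one inequality (see O'Donnell [17]).

**Proposition 2** *Suppose that $Av(\xi)=h+G\xi$ and $v_{\hat I}(\xi)\ge0$ for all $\xi\in\{-1,1\}^N$. Let $\mu=\mathrm E(v(\tilde\xi))$ for uniform $\tilde\xi$. Then $A\mu=h$, and there is a matrix $B$, with rows $b_i$, such that $AB=G$,*

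$$\|b_i\|\le3\sqrt L\,\mu_i\qquad\forall i\in\hat I,$$

*and $b_{ir}=0$ whenever $v_i$ does not depend on $\xi_r$.*

**Proof :** Let $V^r=\mathrm E(v\mid\tilde\xi_1,\dots,\tilde\xi_r)$ and $S_r=\sum_iV^r_i/\mu_i$, summed over the $i\in\hat I$ with $\mu_i>0$. Then $S$ is a nonnegative martingale with $S_0\le m+2$ and $S_r\le2S_{r-1}$. Let $\chi$ be the first $r$ with $S_r>2(m+2)$, or $N$ if there is none. We have $S_\chi\le4m+8$. By the maximal inequality, $\mathrm P(\chi\ge r)\ge1/2$ for all $r\le N$.

Define the $r$th column of $B$ as

$$\frac{\mathrm E(V^\chi\tilde\xi_r)}{\mathrm P(\chi\ge r)}=\frac{\mathrm E\big(1_{\{\chi\ge r\}}(V^r-V^{r-1})\tilde\xi_r\big)}{\mathrm P(\chi\ge r)}.$$

Since $A(V^r-V^{r-1})=Ge_r\tilde\xi_r$, we get $AB=G$. If $v_i$ does not depend on $\xi_r$, then $V_i^r=V_i^{r-1}$ and so $b_{ir}=0$.

Let $i\in\hat I$. If $\mu_i=0$, then $v_i$ and $b_i$ vanish. Otherwise $\psi=V_i^\chi/\mu_i$ is a probability density bounded by $4m+8$. For $d=\mathrm E(\psi\tilde\xi)$, Jensen's inequality gives

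$$\|d\|^2=\mathrm E(\psi\,d'\tilde\xi)\le\ln\mathrm E\big(\psi\exp(d'\tilde\xi)\big)\le L+\|d\|^2/2 .$$

Hence $\|b_i\|\le2\mu_i\|d\|\le2\sqrt{2L}\,\mu_i$. ■

### 3.2 An online decomposition

Fix a period $\sigma$ and vectors $b_1,\dots,b_{m+2}$ supported on periods $\sigma,\dots,T$. Put $b_{-i}=-b_i$. For $l=0,\dots,D-1$, cut these periods into consecutive intervals of length $2^l$, the last possibly shorter. These are the intervals of *level* $l$. Intervals of different levels are regarded as distinct, and level $D-1$ has just one.

For each signed index $i$ and each interval $J$, choose an *atom* $a_{iJ}$. It is a positive multiple of $(b_i)_J$ with norm in $[1/2,1]$, or zero if $(b_i)_J=0$. We take $a_{-i,J}=-a_{iJ}$.

**Theorem 1** *Let $\tau>0$. Every $u$ supported on periods $\sigma,\dots,T$ with $\|u\|\le1$ can be written as*

$$u=y+\sum_{i,J}\lambda_{iJ}a_{iJ},\qquad\lambda\ge0,$$

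*with $y$ supported on the same periods, so that the following hold.*

*(a) The period $t$ coordinates of $y$, and the $\lambda_{iJ}$ with $\min J\le t$, depend only on the coordinates of $u$ in periods up to $t$.*

*(b) $\sum_{i,J}\lambda_{iJ}\le1/\tau$, and $|b_i'y|\le16\tau LD\,\|b_i\|$ for all $i$.*

The coefficient of an atom must be fixed when its interval begins, before most of $u_J$ is seen. We therefore let each level forecast the level below it. The forecasts use the multiplicative update of Cesa-Bianchi, Mansour and Stoltz [9]. They are chosen to cancel a first-order term, as in defensive forecasting [20].

**Proof :** Scale the nonzero $b_i$ to unit length, which does not affect the atoms, and put $\kappa=8\tau LD$. Let $\Pi_J$ be the Euclidean projection onto

$$\{y:\ y=y_J,\ \ a_{iJ}'y\le\tau\ \ \forall i\}.$$

For $u=u_J$, the optimality conditions give $u-\Pi_Ju=\sum_i\lambda_ia_{iJ}$ with $\lambda\ge0$ and $\lambda_ia_{iJ}'\Pi_Ju=\tau\lambda_i$. We take the multipliers of least norm. It follows that

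$$\|u\|^2\ge\|\Pi_Ju\|^2+2\tau\sum_i\lambda_i.\tag{3}$$

Put $u^0=u$. Level $l$ reads $u^l$ and writes $u^{l+1}$. It starts with weights $\omega_i=1$ and treats its intervals $J$ in order, as follows.

1. Set $\bar b=\sum_i\omega_i(b_i)_J\big/\sum_i\omega_i$ and $u^{l+1}_J=\Pi_J(\bar b/(2\kappa))$.
2. Write $u^l_J=\Pi_Ju^l_J+\sum_i\lambda_{iJ}a_{iJ}$ as above, and set $y^l_J=\Pi_Ju^l_J-u^{l+1}_J$.
3. Multiply each $\omega_i$ by $1+b_i'y^l_J/(8\tau)$.

On the only interval of the top level the weights are equal, so $\bar b=0$ and $u^D=0$. Summing $u^l-u^{l+1}$ over the levels gives the required representation with $y=\sum_ly^l$.

(a) We claim that, for $J$ of level $l$, the vector $u^l_J$ depends only on periods up to $\min J$. This is clear for $l=0$. An interval $J$ of level $l+1$ consists of an interval $J_0$ of level $l$ and possibly its successor $J_1$. Step 1 uses only earlier intervals. Hence both $u^{l+1}_{J_0}$ and $u^{l+1}_{J_1}$ are determined by $u^l$ on the intervals up to $J_0$, and these begin no later than $\min J$. The claim follows by induction. By steps 1–3, it also holds for $y^l_J$ and $\lambda_{iJ}$.

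(b) Both terms of $y^l_J$ lie in the polyhedron, so $|b_i'y^l_J|\le4\tau\|(b_i)_J\|$. The numbers $x_J=b_i'y^l_J/(8\tau)$ therefore satisfy $|x_J|\le1/2$, and $\sum_Jx_J^2\le1/4$ on each level. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the final weights of level $l$ satisfy

$$\frac{b_i'y^l}{8\tau}-\frac14\le\ln\omega_i\le\ln\sum_j\omega_j\le\ln(2m+4)+\frac1{8\tau}\sum_J\bar b'y^l_J ,\tag{4}$$

where $\bar b$ is the vector used on $J$.

The projection in step 1 gives $(\bar b-2\kappa u^{l+1}_J)'y^l_J\le0$. Together with (3), this yields

$$
\begin{aligned}
\bar b'y^l_J&\le2\kappa(u^{l+1}_J)'(\Pi_Ju^l_J-u^{l+1}_J)\\
&\le\kappa\big(\|\Pi_Ju^l_J\|^2-\|u^{l+1}_J\|^2\big)\\
&\le\kappa\big(\|u^l_J\|^2-\|u^{l+1}_J\|^2\big)-2\kappa\tau\sum_j\lambda_{jJ}.
\end{aligned}
$$

Insert this in (4), use $\ln(2m+4)+1/4\le L$, and sum over the levels. The squared norms telescope, and we obtain

$$b_i'y+2\kappa\tau\sum_{j,J}\lambda_{jJ}\le8\tau LD+\kappa\|u\|^2\le2\kappa .$$

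This holds for both signs of $i$, which proves (b). ■

### 3.3 Two linear programs

Fix an integer $K\ge1$, to be chosen in Section 5. Put $P=\min\{K,T\}$ and $\nu=\lceil\sqrt N\rceil$. Let $\beta$ be the least positive integer with

$$\beta^2\ge512\,P^2\nu L^{3/2}D,\qquad\text{and set}\qquad\tau=2P/\beta,\quad\alpha^2=20\beta^2/P.\tag{5}$$

Consider a rational $\theta$ with $x\in X$ and $M\succ0$. By Gaussian elimination and rounding, compute a rational lower triangular $U$ and a rational $\rho>0$ with

$$M\preceq U'U\preceq2M,\qquad\operatorname{tr}(\Sigma M)\le\rho^2\le2\operatorname{tr}(\Sigma M).$$

Put $R_k=\beta2^k\rho$, and let $E_\sigma$ be the coordinate projection onto periods $\sigma,\dots,T$. Call $v$ *nominal* if $Av=\hat h^0$, $v_{\hat I}\ge0$ and $v_e=0$.

Fix a norm $\|\cdot\|_*$ with $\|b\|/2\le\|b\|_*\le\|b\|$ whose epigraph has a rational linear programming description of polynomial size. To obtain one, add a coordinate at a time, each time using a sign-symmetric polygonal norm between $2^{-1/N}$ and $1$ times the planar Euclidean norm (compare Ben-Tal and Nemirovski [3]).

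The first program asks for a nominal $\bar v$ and, for each $0\le k<K$ and $1\le\sigma\le T$, a vector $\mu=\mu^{k\sigma}$ and a matrix $B=B^{k\sigma}$ with

$$
\begin{aligned}
&A\mu=\hat h^0,\qquad AB=(R_k/\nu)\hat HU^{-1}E_\sigma,\\
&\mu_i=\bar v_i\quad\text{if }t(i)<\sigma,\\
&b_{ir}=0\quad\text{unless the period of coordinate $r$ lies in }[\sigma,t(i)],\\
&\|b_i\|_*\le\lceil3\sqrt L\rceil\,\mu_i\quad\forall i\in\hat I,\\
&\mu_e=(R_k/\nu)^2\operatorname{tr}\big(E_\sigma(U^{-1})'MU^{-1}\big).
\end{aligned}\tag{6}
$$

Given a solution, form rational atoms from the rows $b_i$, $i\in\hat I$, of each $B^{k\sigma}$. An atom $a$ belonging to $(k,\sigma)$ and to the interval $J$ defines the scenario $z^a=R_kU^{-1}a$. The second program asks for a nominal $\underline v$ and, for each atom, a vector $v^a$ with

$$
\begin{aligned}
&Av^a=\hat h^0+\hat Hz^a,\qquad v^a_{\hat I}\ge0,\qquad v^a_e=(z^a)'Mz^a,\\
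&v^a_i=\underline v_i\quad\text{if }t(i)<\min J.
\end{aligned}\tag{7}
$$

Both programs have size polynomial in the data and $K$. Since $M\preceq U'U$, their solutions satisfy

$$\|b_i\|\le8\sqrt L\,\mu_i\quad(i\in\hat I),\qquad\mu_e\le R_k^2,\qquad v^a_e\le R_k^2.\tag{8}$$

**Proposition 3** *If (6) or (7) is infeasible, we can compute in polynomial time a linear inequality that holds on $\mathcal K$ and is violated by $\theta$.*

**Proof :** Freeze $U$, the $R_k$ and the $z^a$, and let $\theta$ vary. It enters only the right-hand sides of the two programs, and it does so affinely. By Farkas' lemma, it suffices to show that the frozen programs are feasible at every point of $\mathcal K$.

At such a point, take a policy $w(\cdot)$ as in the definition of $\mathcal K$, and put

$$v(z)=\big(w(z),\ q_0+q'z+z'Mz-f'w(z),\ z'Mz\big).$$

Let $\bar v=\underline v=v(0)$ and $v^a=v(z^a)$. As $U^{-1}$ is lower triangular, $z^a$ vanishes before period $\min J$, so (7) holds. For (6), apply Proposition 2 to $\xi\mapsto v\big((R_k/\nu)U^{-1}E_\sigma\xi\big)$. The variables with $t(i)<\sigma$ equal $v_i(0)$ for every $\xi$, and the mean of $v_e$ is the stated trace. ■

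### 3.4 The decision rule

Suppose that both programs are feasible. Given $z$, put $\zeta=Uz$. The *phase* of period $t$ is the least integer $k\ge0$ with $\|\zeta_{\{1,\dots,t\}}\|\le2^k\rho$. It is known in period $t$ and does not decrease with $t$.

Call $k<K$ *active* if some period has phase $k$. At most $P$ phases are active. For an active $k$, let $\sigma_k$ be its first period. Let $u^{(k)}$ equal $\zeta/(2^k\rho)$ on the periods of phase $k$, and zero elsewhere. Then $\|u^{(k)}\|\le1$.

Write $\mu^k$ and $B^k$ for $\mu^{k\sigma_k}$ and $B^{k\sigma_k}$. Theorem 1, applied with the atoms of $(k,\sigma_k)$, gives $u^{(k)}=y^{(k)}+\sum_a\lambda^k_aa$. Define

$$v(z)=\frac{\bar v+\underline v}2+\sum_{k\text{ active}}\Big[\frac{\mu^k-\bar v}{2P}+\frac\nu\beta B^ky^{(k)}+\sum_a\frac{\lambda^k_a}\beta\,(v^a-\underline v)\Big].\tag{9}$$

Finally, let $\zeta^\infty$ be the part of $\zeta$ in the periods of phase at least $K$, and put $z^\infty=U^{-1}\zeta^\infty$. Our rule is

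$$w(z)=\big(\text{the $w$-part of }v(z)\big)+g(z^\infty).\tag{10}$$

Evaluating it takes $O(PT)$ projections onto polyhedra with $2m+4$ inequalities.

## 4 Bound on the Objective Function

**Theorem 2** *Suppose that $M\succeq\eta\,\mathrm{Id}$ with $\eta>0$, and that (6) and (7) are feasible at $\theta$. Then (10) is a feasible policy for $x$, and for every distribution in $\mathbb F$,*

$$c'x+\mathrm E\big(f'w(\tilde z)\big)\le\varphi_\alpha(\theta)+2^{2-K}(\Gamma+\|q\|_\infty)\,\rho\sqrt{N/\eta}.$$

**Proof :** *Nonanticipativity.* Consider a variable $i$ with $t(i)=t$. By (6) and (7), a phase with $\sigma_k>t$ contributes nothing to $v_i$, and neither does an atom with $\min J>t$. If $\sigma_k\le t$, then $k$, $\sigma_k$ and the coordinates of $u^{(k)}$ up to period $t$ are known in period $t$. The row $b_i$ involves only these periods. By Theorem 1(a), all remaining terms are known in period $t$. The same is true of $g_i(z^\infty)$, because $U^{-1}$ is lower triangular.

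*Equalities.* Applying $A$ to the bracket in (9) gives

$$\frac{R_k}\beta\hat HU^{-1}\Big(y^{(k)}+\sum_a\lambda_a^ka\Big)=\hat HU^{-1}\big(2^k\rho\,u^{(k)}\big).$$

Hence $Av(z)=\hat h^0+\hat H(z-z^\infty)$. The term $g(z^\infty)$ supplies the missing $H(x)z^\infty$.

*Hard constraints.* Theorem 1(b) gives $\sum_a\lambda^k_a/\beta\le1/(2P)$. The total coefficients of $\bar v$ and $\underline v$ in (9) are therefore nonnegative, as are those of the $v^a$. For $i\in\hat I$, Theorem 1(b), (8) and (5) give

$$\frac\nu\beta\,\big|b_i'y^{(k)}\big|\le\frac\nu\beta\cdot16\cdot\frac{2P}\beta LD\cdot8\sqrt L\,\mu^k_i\le\frac{\mu_i^k}{2P}.\tag{11}$$

Thus $v_{\hat I}(z)\ge0$, and so $w_I(z)\ge0$.

*Cost.* By (8) and (11), an active phase contributes at most $3R_k^2/(2P)$ to $v_e$. The largest active phase $k$ satisfies $4^k\rho^2\le\rho^2+4\|\zeta\|^2$. Summing the geometric series, we get

$$v_e(z)\le\frac{2\beta^2}P\big(\rho^2+4\|\zeta\|^2\big).$$

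Both $\rho^2$ and $\mathrm E\|\tilde\zeta\|^2$ are at most $2\operatorname{tr}(\Sigma M)$. Hence $\mathrm E(v_e)\le\alpha^2\operatorname{tr}(\Sigma M)$.

The last row of the augmented system gives

$$f'w(z)\le q_0+q'z+v_e(z)+(\Gamma+\|q\|_\infty)\|z^\infty\|_1 .$$

We have $\|z^\infty\|_1\le\sqrt{N/\eta}\,\|\zeta\|$, and $z^\infty=0$ unless $\|\zeta\|>2^{K-1}\rho$. Therefore

$$\mathrm E\|\tilde z^\infty\|_1\le\sqrt{N/\eta}\ \frac{\mathrm E\|\tilde\zeta\|^2}{2^{K-1}\rho}\le2^{2-K}\rho\sqrt{N/\eta}.$$

Taking expectations completes the proof. ■

## 5 The Cutting Plane Model

At each $\theta$, the two linear programs give either a valid cut or a good policy. This is enough for the ellipsoid method.

**Theorem 3** *Under the assumptions of Section 2, let $\delta\in(0,1]$ be rational. A deterministic algorithm, running in time polynomial in the encoding length of the data, $\Gamma$ and $\delta$, returns a point $x\in X$, the coefficients of a feasible policy (10), and a number $Z_{SCN}$ with the following properties.*

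*(a) We have*

$$Z(1)\le c'x+\sup_{\mathbb F}\mathrm E\big(f'w(\tilde z)\big)\le Z_{SCN}\le Z(\alpha)+\delta,$$

*where*

$$\alpha=O\Big(N^{1/4}(\log m)^{3/4}\sqrt{\log (2T)\cdot\min\{T,\log(Nm\Gamma/\delta)\}}\Big).$$

*(b) The cost above the nominal optimum satisfies*

$$Z_{SCN}-Z(0)\le\alpha^2\big(Z(1)-Z(0)\big)+\delta.$$

*(c) Let $T=1$, and let $Z_{STOC}$ be the optimal value under any distribution in $\mathbb F$ with support in the possibly unbounded box used in [10]. Then $Z^*=\min\{Z_{SCN},Z_{DLDR^*}\}$ satisfies*

$$Z_{STOC}\le Z^*\le Z_{DLDR^*}\le Z_{LDR^*},\qquad Z^*\le Z(\alpha)+\delta .$$

*The ratio $Z_{DLDR^*}/Z^*$ is unbounded, already for $N=1$ and $m=4$.*

**Proof :** (a) *Parameters.* Since $P,D,\nu\le N$, the number $\alpha$ in (5) is at most $\bar\alpha=200N^2L$ for every choice of $K$. Put

$$\Lambda=4\bar\alpha\Gamma N,\qquad\eta=\frac{\delta}{32N\bar\alpha^2}.$$

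Let $K$ be the least positive integer with

$$2^{2-K}(\Gamma+\Lambda)\sqrt{8N\Lambda/\eta}\le\delta/2.\tag{12}$$

Then $K=O(\log(Nm\Gamma/\delta))$, and (5) gives the stated order of $\alpha$. Let $\Theta$ be the convex set defined by

$$x\in X,\qquad M\succeq\eta\,\mathrm{Id},\qquad\operatorname{tr}M\le\Lambda,\qquad\|q\|_\infty\le\Lambda,\qquad|q_0|\le\Lambda_0,$$

where $\Lambda_0=2^{\rm poly}$ is sufficiently large. On $\Theta$ we have $\rho^2\le8\Lambda$. By (12), the last term in Theorem 2 is at most $\delta/2$.

*A ball of nearly optimal points.* By Proposition 1, there is $\theta\in\mathcal K$ with $\varphi_\alpha(\theta)\le Z(\alpha)+\delta/8$. For its first-stage decision $x$, the first line of (2) gives $Z(\alpha)\le c'x+Q(x)+2\alpha\Gamma N$. Also $q_0\ge Q(x)$. Hence

$$0\le\big(q_0-Q(x)\big)+\alpha^2\operatorname{tr}(\Sigma M)\le2\alpha\Gamma N+1,$$

with both summands nonnegative. This bounds $\operatorname{tr}M$. It also bounds $|q_0|$, because $|Q|\le2^{\rm poly}$ on $X$. The second line of (2) at $z=\pm e_r$ gives $|q_r|\le\Gamma+2\alpha\Gamma N+1$. Replacing $M$ by $M+\eta\,\mathrm{Id}$ produces a point $\theta^*\in\mathcal K\cap\Theta$ with $\varphi_\alpha(\theta^*)\le Z(\alpha)+\delta/4$.

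Work in the affine hull of $\Theta$. The rational polytope $X$ contains a relative ball of radius $2^{-\rm poly}$, with center $x^\circ$ say. By the first line of (2), $\mathcal K\cap\Theta$ contains a ball of radius $2^{-\rm poly}$ around $(x^\circ,\Lambda_0/2,0,\mathrm{Id})$. Shrink this ball towards $\theta^*$ by a factor $2^{-\rm poly}$. We obtain a ball $\mathcal B\subseteq\mathcal K\cap\Theta$ of radius $2^{-\rm poly}$ on which $\varphi_\alpha\le Z(\alpha)+\delta/2$.

*The algorithm.* Run the central-cut ellipsoid method (Grötschel, Lovász and Schrijver [14, Section 3.2]) from a ball containing $\Theta$. At a center $\theta$, proceed as follows.

1. If $\theta\notin\Theta$, separate it from $\Theta$.
2. Otherwise solve (6) and then (7). If one is infeasible, use the cut of Proposition 3.
3. If both are feasible, record $\theta$ and the solutions, and cut with $\varphi_\alpha\le\varphi_\alpha(\theta)$.

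After polynomially many steps the ellipsoid has smaller volume than $\mathcal B$, so some point of $\mathcal B$ has been cut off. Only step 3 can do this. The best recorded point therefore satisfies $\varphi_\alpha(\theta)\le Z(\alpha)+\delta/2$. Return its policy and $Z_{SCN}=\varphi_\alpha(\theta)+\delta/2$. Theorem 2 now gives (a).

(b) Every $\theta\in\mathcal K$ has $c'x+q_0\ge Z(0)$. Since $\alpha\ge1$, it follows that $\varphi_\alpha(\theta)-Z(0)\le\alpha^2(\varphi_1(\theta)-Z(0))$. Apply Proposition 1 and part (a).

(c) Both $Z_{SCN}$ and $Z_{DLDR^*}$ bound the expected cost of a feasible policy, and $Z_{DLDR^*}\le Z_{LDR^*}$ is [10, Theorem 4]. In Example 1 we have $P=D=\nu=1$, so $\alpha$ is an absolute constant. Thus $Z_{SCN}$ stays bounded as $\gamma\to\infty$, while $Z_{DLDR^*}\ge\sqrt{2\gamma+1}$. ■

The inequality $Z^*\le Z_{DLDR^*}$ holds simply because we keep the better of two policies. The substance of the theorem is the comparison with $Z(\alpha)$, which by Example 1 fails for $Z_{DLDR^*}$ with any factor depending only on $N$, $m$ and $T$.

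The construction also applies to multiperiod robust constraints. Fix $x$, delete the cost row and the variables $s,e$, and take $K=\rho=1$ and $U=\mathrm{Id}$. The proof of Proposition 3 then uses only scenarios of norm at most $\beta=O(N^{1/4}(\log m)^{3/4}\sqrt{\log 2T})$. So the two programs either show that no policy is feasible on the ball of radius $\beta$, or give a policy (9) that is feasible on the unit ball. This requires neither semi-complete recourse nor the sign conditions of [1, 18].

### 5.1 The exponent

The planted clique conjecture states the following. For each fixed $\varepsilon>0$, no randomized polynomial-time test distinguishes the random graph $G(n,1/2)$ from the same graph with a clique planted on $\lceil n^{1/2-\varepsilon}\rceil$ random vertices, with success probability at least $2/3$ in both cases for all large $n$.

Koiran and Zouzias [16] connected this problem with restricted isometries. Błasiok et al. [8] applied restricted isometry to entrywise products of adjacency vectors, and we borrow that device.

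**Proposition 4** *Assume the planted clique conjecture, and fix $0<\varepsilon<1/4$. No randomized polynomial-time algorithm returns, with probability at least $3/4$, a number in $[Z(1),Z(N^{1/4-\varepsilon})+1]$ for every instance with $T=1$, complete recourse and $m$ polynomial in $N$.*

**Proof :** Take a graph on $2n$ vertices, with planted clique size $k_0=\lceil(2n)^{1/2-\varepsilon/2}\rceil$. Put $k=\lfloor k_0/3\rfloor$ and $s=\binom k2$. Split the vertices into two halves, and let $Y\in\{-1,1\}^{n\times n}$ record the edges between them by $+1$. For each pair $\pi=\{j,l\}$ of columns, let $d_\pi=(Y_{ij}Y_{il})_{i\le n}$. Define

$$\Delta=\max_{|S|=s}\Big\|\frac1s\sum_{\pi\in S}d_\pi\Big\|.$$

If a clique is planted, then with probability $1-o(1)$ each half contains $k$ of its vertices. The pairs among $k$ clique columns then give $\Delta\ge\sqrt k$.

For the other case we use [11, Theorem 12.31], which has the following consequence. Evaluate $p$ orthonormal functions bounded by one at $n\ge Cs\ln^4p$ independent points, where $C$ is an absolute constant. With probability tending to one as $p\to\infty$, the resulting matrix $F$ satisfies $\|Fy\|^2\le2n\|y\|^2$ for all $s$-sparse $y$. Products of two independent signs are such functions, and $s=O(n^{1-\varepsilon})$. So, without a planted clique, $\Delta\le\sqrt{2n/s}$ with probability $1-o(1)$. The ratio of the two bounds has order $n^{1/4-3\varepsilon/4}$.

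Pad the $d_\pi$ with zeros to dimension $N$, a power of two with $n\le N<2n$, and index the coordinates by binary vectors. Let $\mathcal O$ consist of the $2N^2$ orthogonal maps

$$(Oy)_i=\pm(-1)^{a\cdot i}y_{i+b},$$

where $a,b$ are binary vectors and addition is modulo two. For uniform $O\in\mathcal O$, the vector $Oy$ has mean zero and covariance $(\|y\|^2/N)\,\mathrm{Id}$. Take $\Sigma=\mathrm{Id}$, no first stage, and the recourse cost

$$\Psi(z)=\max_{O\in\mathcal O,\ |S|=s}\ \frac1s\sum_{\pi\in S}(Od_\pi)'z .$$

This is the least $w_0$ for which there are $w_O$ and $w_{O\pi}\ge0$ with

$$w_0\ge w_O+\frac1s\sum_\pi w_{O\pi},\qquad w_{O\pi}\ge(Od_\pi)'z-w_O .$$

With slack variables, it is a program of polynomial size with complete recourse.

Since $\Psi(z)\le\Delta\|z\|$, we have $Z(\lambda)\le\lambda\Delta\sqrt N$. Equality is attained by $\tilde z=\sqrt N\,Oy/\Delta$, where $y$ attains the maximum defining $\Delta$ and $O$ is uniform. For large $n$, comparing the returned number with $\sqrt{kN}$ therefore distinguishes the two cases. ■

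## 6 Conclusions

Deflection along scenarios turns the comparison of two decision rules in [10] into a guarantee against all policies. When $T$ is bounded, or $\Gamma/\delta$ is polynomial in $N$ and $m$, the factor is $N^{1/4}$ up to logarithms in $N$ and $m$, and its exponent is optimal under the planted clique conjecture.

The result has limits. Support information is used only through $Z_{DLDR^*}$ and does not tighten the benchmark, and chance constraints are not treated. The constants are large, and we make no claim about numerical performance. We also do not know whether the term $\min\{T,\log(Nm\Gamma/\delta)\}$ can be removed.
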